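# A Direct Analysis of Guidance Scale in the Geometric Guidance Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric guidance model of Zhan, Li, and Sugiyama steers a diffusion model toward a target subspace with a linear guidance term. Their main results bound the distance of a generated sample to that subspace and the Wasserstein distance of the generated distribution to the target. The original proof establishes strong log-concavity of a mollified mixture and then compares three flows. In this work, we derive both bounds from one variation-of-constants formula, without Hessian estimates, functional inequalities, or comparison flows. The key observation is that the original assumptions force the data to be bounded, which makes the model a linear equation with bounded forcing. The proof needs fewer assumptions and gives explicit constants. In particular, the error floor in the Wasserstein bound depends only on the data.

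## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data by reversing a noising process. To obtain samples of a given class, one adds a guidance term to the reverse dynamics, weighted by a guidance scale $\eta$ (Dhariwal & Nichol, 2021; Ho & Salimans, 2022). The usual guidance term is nonlinear, which makes the effect of $\eta$ hard to quantify.

For classes supported on linear subspaces, Zhan et al. (2026) replaced this term by a linear pull toward the target subspace. They proved that the samples approach the subspace at rate $\mathcal O(e^{-\eta}+\eta^{-1})$ (their Theorem 10). They also proved a Wasserstein bound that stays bounded as $\eta$ grows (their Theorem 11). Their argument bounds Hessians through a Poincaré inequality, shows that the mollified mixture is strongly log-concave, and propagates this property along the forward process. It then applies Grönwall's inequality four times and joins the estimates through several intermediate distributions.

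In this work, we integrate the linear part of the model exactly. The generated sample is then a damped Gaussian vector plus a weighted integral of damped posterior means, and each theorem follows by taking a norm.

Our contributions are as follows:

1. We show that the score-difference assumption of Zhan et al. (2026) forces bounded support.
2. We prove both of their theorems from boundedness and a single solution formula, with an error floor independent of all sampling parameters.
3. As supplements, we treat unbounded data and show that the error floor cannot be removed for general bounded data.

Section 2 discusses earlier work, and Section 3 states the model and the two bounds. Section 4 contains the entire proof. The supplements are in Section 5 and Appendix A, and Section 6 concludes.

## 2 Related Works

**Guidance scale:** Wu et al. (2024) studied probabilistic guidance for Gaussian mixtures, and Chidambaram et al. (2024) studied it for one-dimensional mixtures. Cao et al. (2026) proved that guided trajectories approach the target support when the classes have disjoint compact convex supports. The geometric model, its mollification, and the two bounds considered here are due to Zhan et al. (2026). Theirs is the only earlier proof that we know of, and our proof uses none of their intermediate results.

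**Solution formulas:** Writing the score through a posterior mean is Tweedie's formula (Efron, 2011), and Chen et al. (2023) decomposed the score for data on a subspace. Lu et al. (2022, Proposition 4.1) expressed the solution of the probability flow ODE as a weighted integral of data predictions. Our Proposition 2 adapts their formula to a matrix covariance and a linear guidance term. Wan et al. (2025) controlled trajectories using the fact that posterior means lie in the convex hull of the data. Cai et al. (2026, Lemma E.1) similarly bounded trajectories under classifier-free guidance. Their bound grows with the scale, whereas geometric guidance enters our formula only through contractions.

**Growth of the score:** Polyanskiy & Wu (2016, Proposition 2) showed that a Gaussian smoothing of any distribution with a finite first moment has a score of at most linear growth. We reprove a bound of this kind in Section 5.

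## 3 Background

### 3.1 Data Distribution and Mollification

Let $(\boldsymbol X,Y)$ take values in $\mathbb R^D\times\{1,2\}$, with target class $Y=1$. We recall the four assumptions of Zhan et al. (2026) with their numbering.

**Assumption I.** *Given $Y=i$, the vector $\boldsymbol X$ has the law of $A_i\boldsymbol Z_i$, where $\boldsymbol Z_i\sim p_i^Z$ on $\mathbb R^{d_i}$. The matrix $A=(A_1,A_2)\in\mathbb R^{D\times d}$, with $d=d_1+d_2$, has orthonormal columns.*

Fix $\sigma>0$. Let $\boldsymbol\zeta\sim\mathcal N(\boldsymbol 0,\boldsymbol I_d)$ and $\boldsymbol\xi\sim\mathcal N(\boldsymbol 0,\boldsymbol I_D)$ be independent of each other and of the data. Write $p^Z_{1,\sigma}$ and $p^Z_{2,\sigma}$ for the densities of $(\boldsymbol Z_1,\boldsymbol 0)+\sigma\boldsymbol\zeta$ and $(\boldsymbol 0,\boldsymbol Z_2)+\sigma\boldsymbol\zeta$.

**Assumption II.** *Both $p_i^Z$ are $m$-strongly log-concave for some $m>1$.*

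**Assumption III.** *$M:=\sup_{\boldsymbol z}\|\nabla\log p^Z_{1,\sigma}(\boldsymbol z)-\nabla\log p^Z_{2,\sigma}(\boldsymbol z)\|<2\sqrt{m-1}$.*

**Assumption IV.** *Both moments $\mathfrak m_i^Z:=\mathbb E\|\boldsymbol Z_i\|$ are finite.*

The main proof uses only Assumption I and the finiteness of $M$.

### 3.2 Geometric Guidance Model

For $s>0$, let $p_s^\sigma$ be the density of

$$
e^{-s}(\boldsymbol X+\sigma A\boldsymbol\zeta)+\sqrt{1-e^{-2s}}\,\boldsymbol\xi. \tag{1}
$$

Let $P_1=\boldsymbol I_D-A_1A_1^\top$, so that $\|P_1\boldsymbol x\|$ is the distance from $\boldsymbol x$ to the target data manifold $\operatorname{Im}A_1$.

**Definition 1** (Zhan et al., 2026). For $\eta>0$ and $0<\delta<T$, the geometric guidance model is

$$
\frac{\mathrm d}{\mathrm dt}\tilde{\boldsymbol X}_t=\tilde{\boldsymbol X}_t+\nabla\log p^\sigma_{T-t}(\tilde{\boldsymbol X}_t)-\eta P_1\tilde{\boldsymbol X}_t,\qquad \tilde{\boldsymbol X}_0\sim\mathcal N(\boldsymbol 0,\boldsymbol I_D), \tag{$*$}
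$$

on $[0,T-\delta]$. We denote the law of $\tilde{\boldsymbol X}_t$ by $\tilde p_t$.

Let $\mathcal W_1$ be the 1-Wasserstein distance, that is, the infimum of the expected Euclidean distance over all couplings. Under the assumptions above, Theorems 10 and 11 of Zhan et al. (2026) assert that

$$
\mathbb E\|P_1\tilde{\boldsymbol X}_{T-\delta}\|\le\mathcal O(e^{-\eta}+\eta^{-1}), \tag{2}
$$

$$
\mathcal W_1\big(\tilde p_{T-\delta},\mathbb P_{X|Y}(\cdot\mid Y=1)\big)\le\mathcal O(e^{-T}+\delta^{1/2}+\sigma+\eta^{-1})+\tilde C. \tag{3}
$$

Theorem 10 adds that a scale $\eta=\Theta(\max\{\log(1/\varepsilon),1/\varepsilon\})$ brings the left side of (2) below $\varepsilon$. In their proof, the constant in (2) and the error floor $\tilde C$ both depend on $T$, $\delta$, and $\sigma$; see their Equation (34) and Remark D.1.

## 4 Main Results: Direct Analysis of Geometric Guidance Model

We first show that the data are bounded (Section 4.1) and derive the solution formula (Section 4.2). We then read off (2) and (3) (Sections 4.3 and 4.4).

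### 4.1 Boundedness of Data

Let $R\in[0,\infty]$ be the smallest number such that $\|\boldsymbol Z_i\|\le R$ almost surely for $i=1,2$. By Assumption I, $\|\boldsymbol X\|\le R$ almost surely.

**Lemma 1.** *If $M<\infty$, then $R\le M\sigma^2$.*

*Proof.* The function $h=\log(p^Z_{1,\sigma}/p^Z_{2,\sigma})$ is $M$-Lipschitz. For $\boldsymbol u\in\mathbb R^{d_1}$, expanding the squares in the two Gaussian convolutions gives

$$
e^{h(\sigma^2\boldsymbol u,\boldsymbol 0)}=c\,\mathbb E\exp\Big(\langle\boldsymbol u,\boldsymbol Z_1\rangle-\frac{\|\boldsymbol Z_1\|^2}{2\sigma^2}\Big),
$$

where $c>0$ does not depend on $\boldsymbol u$. In particular $e^{h(\boldsymbol 0)}\le c$, so the left side is at most $ce^{M\sigma^2\|\boldsymbol u\|}$. Taking $\boldsymbol u=n\boldsymbol e$ for a unit vector $\boldsymbol e$, we obtain

$$
\mathbb E\exp\Big(n\big(\langle\boldsymbol e,\boldsymbol Z_1\rangle-M\sigma^2\big)-\frac{\|\boldsymbol Z_1\|^2}{2\sigma^2}\Big)\le1 .
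$$

As $n\to\infty$, the integrand tends to infinity on the event $\langle\boldsymbol e,\boldsymbol Z_1\rangle>M\sigma^2$. By Fatou's lemma, this event has probability zero. A countable dense set of directions $\boldsymbol e$ gives $\|\boldsymbol Z_1\|\le M\sigma^2$ almost surely. Exchanging the classes gives the same bound for $\boldsymbol Z_2$. $\square$

*Remark* 1. By Lemma 1, Assumption III excludes densities that are positive everywhere. Assumption II must therefore be read as allowing densities on compact convex sets, as in Appendix E.2 of Zhan et al. (2026). Section 5 covers densities of full support by dropping Assumption III.

### 4.2 Well-posedness and Solution Formula

Throughout, we write

$$
\kappa:=\sqrt D\,e^{-T}+\sqrt{2D\delta}+\sqrt d\,\sigma .
$$

**Proposition 2.** *Under Assumption I, if $R<\infty$, then $(*)$ has a unique solution for every initial value, and*

$$
\tilde{\boldsymbol X}_{T-\delta}=e^{-\eta(T-\delta)P_1}\boldsymbol G+\int_\delta^T k_s\,e^{-\eta(s-\delta)P_1}\,\boldsymbol g_s(\tilde{\boldsymbol X}_{T-s})\,\mathrm ds, \tag{4}
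$$

*where the maps $\boldsymbol g_s$, the scalars $k_s$, and the Gaussian vector $\boldsymbol G$ satisfy*

*(a) $\|\boldsymbol g_s(\boldsymbol x)\|\le R$ for all $\boldsymbol x$;*

*(b) $0\le k_s\le1/\min\{1,\sigma^2\}$ and $\int_\delta^Tk_s\,\mathrm ds\le1$;*

*(c) $\mathbb E\|\boldsymbol G\|\le\kappa$.*

*Proof.* The vector (1) is $e^{-s}\boldsymbol X$ plus an independent centered Gaussian vector with covariance

$$
\Sigma_s=(1-e^{-2s})\boldsymbol I_D+e^{-2s}\sigma^2AA^\top .
$$

These matrices commute with each other and with $P_1$. On $\operatorname{Im}A$, the matrix $\Sigma_s$ acts as the scalar $v_s=1-e^{-2s}+e^{-2s}\sigma^2$. Let $\varphi_s$ be the density of $\mathcal N(\boldsymbol 0,\Sigma_s)$. Differentiating $p_s^\sigma(\boldsymbol x)=\mathbb E\,\varphi_s(\boldsymbol x-e^{-s}\boldsymbol X)$ gives Tweedie's formula

$$
\nabla\log p^\sigma_s(\boldsymbol x)=-\Sigma_s^{-1}\boldsymbol x+\frac{e^{-s}}{v_s}\boldsymbol g_s(\boldsymbol x),\qquad
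\boldsymbol g_s(\boldsymbol x):=\frac{\mathbb E[\boldsymbol X\varphi_s(\boldsymbol x-e^{-s}\boldsymbol X)]}{\mathbb E[\varphi_s(\boldsymbol x-e^{-s}\boldsymbol X)]}. \tag{5}
$$

As a weighted mean of $\boldsymbol X$, the vector $\boldsymbol g_s(\boldsymbol x)$ lies in $\operatorname{Im}A$ and satisfies (a). The drift of $(*)$ is thus a linear map plus a smooth bounded map, so there is a unique solution on all of $[0,T-\delta]$. By (5), it satisfies

$$
\frac{\mathrm d}{\mathrm ds}\tilde{\boldsymbol X}_{T-s}=(\Sigma_s^{-1}-\boldsymbol I_D+\eta P_1)\tilde{\boldsymbol X}_{T-s}-\frac{e^{-s}}{v_s}\boldsymbol g_s(\tilde{\boldsymbol X}_{T-s}).
$$

Put $\boldsymbol U_s=\Sigma_s^{-1/2}\tilde{\boldsymbol X}_{T-s}$ and $\lambda_s=e^{-s}/\sqrt{v_s}$. From $\dot\Sigma_s=2(\boldsymbol I_D-\Sigma_s)$ we get $\frac{\mathrm d}{\mathrm ds}\Sigma_s^{-1/2}=(\boldsymbol I_D-\Sigma_s^{-1})\Sigma_s^{-1/2}$ and $\dot\lambda_s=-\lambda_s/v_s$. Therefore,

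$$
\dot{\boldsymbol U}_s=\eta P_1\boldsymbol U_s+\dot\lambda_s\,\boldsymbol g_s(\tilde{\boldsymbol X}_{T-s}). \tag{6}
$$

Multiplying by $\Sigma_\delta^{1/2}e^{-\eta(s-\delta)P_1}$ and integrating over $[\delta,T]$ yields (4), with

$$
\boldsymbol G=\Sigma_\delta^{1/2}\Sigma_T^{-1/2}\tilde{\boldsymbol X}_0,\qquad k_s=-\sqrt{v_\delta}\,\dot\lambda_s=\frac{\sqrt{v_\delta}\,\lambda_s}{v_s}.
$$

For (b), note that $\lambda_s$ is positive and decreasing, and $\sqrt{v_\delta}\,\lambda_\delta=e^{-\delta}\le1$. Hence $0\le k_s\le1/v_s\le1/\min\{1,\sigma^2\}$, and $\int_\delta^Tk_s\,\mathrm ds=\sqrt{v_\delta}(\lambda_\delta-\lambda_T)\le1$.

For (c), let $a$ and $b$ be the eigenvalues of $\Sigma_\delta$ and $\Sigma_T$ on a common eigenvector. Since $b$ lies between $a$ and $1$, we have $(1-b)(b-a)\ge0$, which rearranges to $a/b\le a+1-b$. Summing over a common eigenbasis,

$$
\mathbb E\|\boldsymbol G\|^2=\operatorname{tr}(\Sigma_\delta\Sigma_T^{-1})\le\operatorname{tr}\Sigma_\delta+\operatorname{tr}(\boldsymbol I_D-\Sigma_T)\le2D\delta+d\sigma^2+De^{-2T}\le\kappa^2.\qquad\square
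$$

### 4.3 Estimating Target Data Manifold

**Theorem 3.** *Under Assumption I, if $R<\infty$, then for all $\eta,\sigma>0$ and $0<\delta<T$,*

$$
\mathbb E\|P_1\tilde{\boldsymbol X}_{T-\delta}\|\le\kappa\,e^{-\eta(T-\delta)}+\frac{R}{\eta\min\{1,\sigma^2\}}.
$$

*In particular, under Assumptions I and III, the bound (2) holds, and a scale $\eta=\Theta(\max\{\log(1/\varepsilon),1/\varepsilon\})$ makes the left side smaller than $\varepsilon$.*

*Proof.* Apply $P_1$ to (4) and use $P_1e^{-\tau P_1}=e^{-\tau}P_1$. By (a) and (b),

$$
\|P_1\tilde{\boldsymbol X}_{T-\delta}\|\le e^{-\eta(T-\delta)}\|\boldsymbol G\|+\frac{R}{\min\{1,\sigma^2\}}\int_\delta^Te^{-\eta(s-\delta)}\,\mathrm ds .
$$

The integral is at most $1/\eta$, so (c) gives the stated inequality.

Under Assumption III, $R$ is finite by Lemma 1. Since $e^{-x}\le1/x$ for $x>0$, the bound is at most $C/\eta$ with $C=\kappa/(T-\delta)+R/\min\{1,\sigma^2\}$. This proves (2). For the last claim, take $\eta=2C/\varepsilon$ and note that $\log(1/\varepsilon)<1/\varepsilon$. $\square$

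### 4.4 Distance to Target Distribution

**Theorem 4.** *Under Assumption I, if $R<\infty$, then for all $\eta,\sigma>0$ and $0<\delta<T$,*

$$
\mathcal W_1\big(\tilde p_{T-\delta},\mathbb P_{X|Y}(\cdot\mid Y=1)\big)\le\sqrt D\,e^{-T}+\sqrt{2D\delta}+\sqrt d\,\sigma+R+\mathfrak m_1^Z .
$$

*In particular, under Assumptions I and III, the bound (3) holds with $\tilde C=R+\mathfrak m_1^Z\le2R$.*

*Proof.* For $\tau\ge0$, the matrix $e^{-\tau P_1}$ has operator norm at most $1$. Hence (4), (a), and (b) give $\|\tilde{\boldsymbol X}_{T-\delta}\|\le\|\boldsymbol G\|+R$. By (c), any coupling of $\tilde{\boldsymbol X}_{T-\delta}$ and $A_1\boldsymbol Z_1$ satisfies

$$
\mathbb E\|\tilde{\boldsymbol X}_{T-\delta}-A_1\boldsymbol Z_1\|\le\kappa+R+\mathfrak m_1^Z .
$$

Under Assumption III, $R$ is finite by Lemma 1, and (3) follows. $\square$

*Remark* 2. The last step uses only the triangle inequality, so we compare the result with the original one.

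(i) The floor $R+\mathfrak m_1^Z$ does not depend on $T$, $\delta$, $\sigma$, or $\eta$. The other constants depend only on the dimensions, and the term $\eta^{-1}$ in (3) is not needed.

(ii) The original proof passes through Theorem 7 of Zhan et al. (2026), which requires $\sigma^2<(4m-M^2)/(M^2m)$ and hence $M\sigma<2$. In that range, Lemma 1 gives $R+\mathfrak m_1^Z\le2M\sigma^2<4\sigma$, which is absorbed by the term $\mathcal O(\sigma)$. So wherever the original proof applies, Theorem 4 gives (3) even with $\tilde C=0$, and therefore also with the original value of $\tilde C$. The reason is that the data then lie within $2\sigma$ of the origin.

(iii) For general bounded data, a floor of order $R$ is necessary; see Appendix A.

## 5 Extension to Unbounded Data

If the constants may depend on $T$, $\delta$, and $\sigma$, as the original ones do, then Assumptions II and III can be dropped altogether. This covers Gaussian latent distributions, for example. We follow the outline of the original proof of (2), with linear growth of the score in place of its Lipschitz continuity.

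**Proposition 5.** *Under Assumptions I and IV, set $\mathfrak m=\mathbb E\|\boldsymbol X+\sigma A\boldsymbol\zeta\|$, $L=1+(1-e^{-2\delta})^{-1}$, and $K=(\sqrt D+\mathfrak m)e^{LT}$. For every $\eta>0$, the model $(*)$ has a unique solution, and*

$$
\mathbb E\|P_1\tilde{\boldsymbol X}_{T-\delta}\|\le\sqrt D\,e^{-\eta(T-\delta)}+\frac{LK}{\eta},\qquad
\mathcal W_1\big(\tilde p_{T-\delta},\mathbb P_{X|Y}(\cdot\mid Y=1)\big)\le K+\mathfrak m_1^Z .
$$

*Proof.* Fix $s\ge\delta$ and $\boldsymbol x$. Put $\rho=\|\boldsymbol x-e^{-s}(\boldsymbol X+\sigma A\boldsymbol\zeta)\|$ and $\psi(r)=\exp(-r^2/(2-2e^{-2s}))$. Since $\psi$ decreases on $[0,\infty)$, an independent copy $\rho'$ of $\rho$ satisfies $(\rho-\rho')(\psi(\rho)-\psi(\rho'))\le0$. Taking expectations gives Chebyshev's association inequality $\mathbb E[\rho\psi(\rho)]\le\mathbb E[\rho]\,\mathbb E[\psi(\rho)]$. Differentiating the convolution in (1), we obtain

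$$
(1-e^{-2s})\|\nabla\log p_s^\sigma(\boldsymbol x)\|\le\frac{\mathbb E[\rho\psi(\rho)]}{\mathbb E[\psi(\rho)]}\le\mathbb E[\rho]\le\|\boldsymbol x\|+\mathfrak m .
$$

Thus the smooth field $F_t(\boldsymbol x)=\boldsymbol x+\nabla\log p^\sigma_{T-t}(\boldsymbol x)$ satisfies $\|F_t(\boldsymbol x)\|\le L(\|\boldsymbol x\|+\mathfrak m)$. It follows that $(*)$ has a unique solution on $[0,T-\delta]$, and

$$
\tilde{\boldsymbol X}_t=e^{-\eta tP_1}\tilde{\boldsymbol X}_0+\int_0^te^{-\eta(t-\tau)P_1}F_\tau(\tilde{\boldsymbol X}_\tau)\,\mathrm d\tau. \tag{7}
$$

Taking norms and applying Grönwall's inequality gives $\|\tilde{\boldsymbol X}_t\|+\mathfrak m\le(\|\tilde{\boldsymbol X}_0\|+\mathfrak m)e^{Lt}$. Hence $\mathbb E\|\tilde{\boldsymbol X}_t\|\le K$, which proves the Wasserstein bound as in Theorem 4. Also $\mathbb E\|F_t(\tilde{\boldsymbol X}_t)\|\le LK$, so applying $P_1$ to (7) proves the other bound as in Theorem 3. $\square$

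## 6 Conclusion

We derived the two main theorems of Zhan et al. (2026) from the boundedness of the data and one solution formula. In that formula, the guidance scale appears explicitly only in contractions, which damp the directions normal to the target subspace at rate $\eta$. This explains both the $1/\eta$ approach to the subspace and the uniformity of the Wasserstein bound in $\eta$.

**Limitations:** Like the original bound, Theorem 4 shows that the error stays bounded under strong guidance, and it does not show that the target distribution is recovered. We work with exact scores, continuous time, and a linear target manifold. The log-concavity, discretization, and nonlinear results of Zhan et al. (2026) are separate statements that we do not reprove.

## A Necessity of the Error Floor

Zhan et al. (2026, Remark D.1) suggested that an error floor is inherent to geometric guidance. The following example confirms this in the setting of Theorem 4. Its proof bounds the total displacement of a normalized coordinate, an approach that Xu et al. (2026, Section 5.1) used for likelihood guidance.

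**Proposition A.1.** *Under Assumption I, let $d_1=d_2=1$, let the classes be equally likely, and fix $r>0$. Suppose that $Z_1\in[2r,3r]$ and $Z_2\in[-r,r]$ almost surely, and that $\mathbb EZ_2=0$. Then, for all $\eta>0$, $0<\delta<T$, and $0<\sigma\le1$,*

$$
\mathcal W_1\big(\tilde p_{T-\delta},\mathbb P_{X|Y}(\cdot\mid Y=1)\big)\ge2r\,\Phi(-3)\ge\tfrac23\Phi(-3)\,R,
$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* We use the notation of the proof of Proposition 2. Put $\theta_{i,s}=A_i^\top\boldsymbol U_s$ and $H_i=\exp(\lambda_s\theta_{i,s}Z_i-\lambda_s^2Z_i^2/2)$. Since $A_1^\top P_1=0$, Equations (5) and (6) give

$$
\dot\theta_{1,s}=\dot\lambda_s\,\frac{\mathbb E[Z_1H_1]}{\mathbb E[H_1]+\mathbb E[H_2]},
$$

where the expectations are over $Z_1$ and $Z_2$ only. While $\theta_{1,s}\le0$, the numerator is at most $3re^{-2r^2\lambda_s^2}$. By Jensen's inequality and $\mathbb EZ_2=0$, we have $\mathbb E[H_2]\ge e^{-r^2\lambda_s^2/2}$. Therefore, as $s$ decreases from $T$, the total increase of $\theta_{1,s}$ before it reaches zero is at most

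$$
\int_0^\infty3re^{-3r^2\lambda^2/2}\,\mathrm d\lambda=\sqrt{3\pi/2}<3 .
$$

With probability $\Phi(-3)$ we have $A_1^\top\tilde{\boldsymbol X}_0\le-3$, and then $\theta_{1,T}\le-3$ because $v_T\le1$. On this event $\theta_{1,s}$ never reaches zero, so $A_1^\top\tilde{\boldsymbol X}_{T-\delta}<0$. The sample is then at distance at least $2r$ from the support of the target distribution. Every coupling thus has expected distance at least $2r\Phi(-3)$. Finally, $R\le3r$. $\square$
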